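\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}

\begin{document}

\title[Central Limit Theory for All Equilibria]{Central Limit Theory for All Equilibria of a Large Network Formation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive the joint limit distribution of the moments of all pairwise stable networks near an aggregate equilibrium of a large sparse economy. Strategic effects may have any sign and strength, provided that payoffs are locally recursive. For additive payoffs this restriction is necessary for local outcomes to be unique. Moments converge at the root-$n$ rate under every selection rule, and their distribution depends on the spectral radius $\rho$ of a finite matrix. If $\rho<1$, all equilibria share one Gaussian fluctuation, so a central limit theorem holds for every selection rule. If $\rho>1$, no equilibrium can be approximated from bounded neighborhoods. Under irreducibility and non-criticality conditions, the equilibria then form a mixed Poisson number of clusters, each of which adds an independent Gaussian term to a common one. A uniformly selected equilibrium is still asymptotically normal, but selection by a fixed ranking of networks can give a non-normal limit.\\[4pt]
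\noindent\textbf{JEL Classification:} C12, C31, C57, D85\\
\textbf{Keywords:} Strategic Network Formation, Equilibrium Selection, Strong Interactions, Many-Player Limits
\end{abstract}

\maketitle

\section{Introduction}

We study the distribution of network moments when strategic effects are strong and the researcher does not know how an equilibrium is selected. A firm's demand for a supplier may depend on how that supplier is itself supplied. A person may accept a partner only if better ones have turned her down. Chains of such effects can reach across the whole population and close up into long cycles.

Menzel (2021), building on Menzel (2016), proposed that exchangeability removes the need to bound these effects. In his theory, long-range dependence is summarized by an aggregate state $\eta$ that solves $\eta=\Psi(\eta)$. If local outcomes are unique given $\eta$, and selection uses a public signal that is independent of payoffs, then moments are claimed to be asymptotically normal at each regular fixed point. The argument runs through an auxiliary exchangeable array. As he notes, it does not show that pairwise stable networks near the fixed point exist. This leaves three questions about the finite game. Does the limiting model describe all of its equilibria? Are the fixed points attained? Does the distribution of a moment depend on which equilibrium near $\eta$ is chosen?

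\subsection*{Contribution}

We answer these questions for locally recursive payoffs. These rule out feedback among the links of a single agent, but place no limit on feedback through the network. For additive payoffs the condition is necessary for local uniqueness (Proposition \ref{nec}).

First, every equilibrium is close to a fixed point of $\Psi$, and near a regular fixed point the error is of order $n^{-1/2}$ (Theorem \ref{lln}). Our main result, Theorem \ref{main}, then shows that the set of normalized moments of all equilibria near $\eta$ converges to
\[\{Z_0+Z_1,\ \dots,\ Z_0+Z_K\}.\]
Here the $Z_j$ are independent Gaussian vectors, $K$ is an independent count, and $\P(K\geq1)>0$. There are two regimes, separated by a spectral radius $\rho$. If $\rho<1$, then $K\leq1$ and selection is irrelevant. If $\rho>1$ and an irreducibility condition holds, then $K$ is mixed Poisson. A variance formula of the form proposed by Menzel remains correct for a uniformly chosen equilibrium, although that equilibrium is not even approximately a local function of the shocks. However, choosing the stable network with the most links can give a non-normal limit, even though this ranking of networks does not depend on payoffs. Our distributional statements about selected equilibria are conditional on existence, which can fail with positive probability.

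The proofs rest on two results. One is an exact identity that expresses the expected number of equilibria through two independent sampling experiments (Lemma \ref{count}). The other classifies the possible joint distributions of any number of equilibria: they either coincide or are conditionally independent given the shocks (Lemma \ref{join}).

\subsection*{Literature}

The central limit theorem of Leung and Moon (2026) requires decentralized selection and subcritical growth of chains of dependent links. Their model is spatial and allows for transitivity, so it is not nested in ours. Their method, like that of Cao (2021) for optimization on sparse graphs, approximates outcomes from bounded neighborhoods. Corollary \ref{sel} shows that this is impossible when $\rho>1$. Gao and Li (2026) obtain finite-sample inference from bounds that do not require a limit model.

Expected numbers of stable outcomes have been computed by Pittel (1993) for roommate problems and by Herings, Predtetchinski and Seel (2026) for networks with independent utilities. The closest precedent for the geometry found here is in the physics of directed Boolean networks; see Samuelsson and Troein (2005) and especially Marcus, Turner, Bunin and Derrida (2026). The latter compute two moments of the number of fixed points, describe their clusters in terms of short cycles, and find the distribution of that number in the frozen phase. We treat undirected games, obtain the limit law on both sides of the threshold, and determine the fluctuations of the moments.

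The tree processes in Section \ref{trees} are those of Aldous and Bandyopadhyay (2005), and their conditionally independent copies are studied by Mach, Sturm and Swart (2018). The threshold $\rho=1$ in Lemma \ref{endo} is due to Warren (2006) for binary trees, and (\ref{erase}) adapts an inequality from his treatment of the critical case. We also use the tensorization of maximal correlation (Witsenhausen, 1975), counting by edge types as in Bordenave and Caputo (2015), and conditioning on short cycles (Robinson and Wormald, 1994; Janson, 1995).

Section \ref{setup} describes the model. Sections \ref{trees} and \ref{agg} give the local and the aggregate parts of the argument, and Section \ref{results} states the main results. Section \ref{concl} concludes. All proofs are in the appendix.

\section{Setup}\label{setup}

\subsection{Structural Model}\label{ru}

We use the asymptotic sequence of Menzel (2021) with exponential shocks. Agents $i=1,\dots,n$ have i.i.d.\ types $x_i$ with full support on a finite set $\mathcal X$. The marginal benefit and cost to $i$ of an undirected link $ij$ are
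\[U_{ij}=U^*(x_i,x_j,s_{ij},s_{ji})+\varepsilon_{ij},\qquad MC_i=\max_{k\leq J}\varepsilon_{i0,k}.\]
Here $J$ is the integer nearest to $\sqrt n$, and all shocks are independent standard exponential variables. The statistic $s_{ij}$ takes finitely many values. It is a function of $x_i$, $x_j$ and the number of links other than $ij$ that $i$ has with each type. A network is pairwise stable (Jackson and Wolinsky, 1996) if it contains $ij$ exactly when $U_{ij}\geq MC_i$ and $U_{ji}\geq MC_j$.

\begin{dfn}\textbf{(Local Recursivity)}
Payoffs are \emph{locally recursive} if each type $x$ has a linear order $\prec_x$ on $\mathcal X$ such that $s_{ij}$ involves only $i$'s links with types $y\prec_{x_i}x_j$.
\end{dfn}

The orders may differ across types, so the game as a whole need not be recursive. The condition is an agent-level version of the coherency condition of Heckman (1978), and it is needed for the same reason.

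\begin{prp}\label{nec}
Let $n_{ij,z}$ be the number of $i$'s links other than $ij$ with type $z$, capped at some $\bar s\geq1$. Suppose that the systematic payoff is
\[\alpha(x_i,x_j)+\sum_z\left[\beta_z(x_i,x_j)n_{ij,z}+\gamma_z(x_i,x_j)n_{ji,z}\right]\]
and cannot be written in locally recursive form. Then there is $c>0$ such that, with probability tending to one, the number of pairwise stable networks is either zero or at least $2^{cn}$.
\end{prp}

\begin{ex}\label{supply}\textbf{(Supply Networks)}
Types are sectors in a strongly connected input-output graph without loops or two-cycles. The payoff of a customer is a strictly monotone function of the supplier's own number of suppliers, capped at $\bar s$. We take $\bar s\geq2$ if this function is increasing. The payoff of the supplier is $\bar U:=\max U^*$, and links between unrelated sectors have constant payoffs. Ordering supplying sectors first makes payoffs locally recursive.
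\end{ex}

\subsection{Signals and Solution Concept}\label{sig}

We work with the following more general description, which we call the \emph{signal model}. Let $\A$ be a finite set of signals. Agent $i$ has characteristics $\omega_i$, which determine a number $d_i$ of ordered \emph{slots} and functions $f_{ik}:\A^{k-1}\to\A$ for $k\leq d_i$. We call the list of these functions her \emph{rule}. If she receives the signals $b_{i1},b_{i2},\dots$ at her slots, then at slot $k$ she sends
\begin{equation}\label{rule}a_{ik}=f_{ik}(b_{i1},\dots,b_{i,k-1}).\end{equation}
There are countably many rules, and we only consider those with positive probability.

The $\omega_i$ are i.i.d., conditioned on $\sum_id_i=2M$ being even. The slots are then paired uniformly at random, which gives the \emph{pre-network} of potential links. We write $\P^\circ$ for this law, and $\P$ for $\P^\circ$ conditioned on the absence of loops and multiple edges. An \emph{equilibrium} $\sigma$ is an assignment of signals satisfying (\ref{rule}) in which each slot receives the signal sent by its partner.

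\begin{ass}\label{basic}\textbf{(Rules)}
(i) $\bar d:=\E d_i>0$ and $\E e^{\epsilon d_i}<\infty$ for some $\epsilon>0$. (ii) Deleting the last slot of a rule gives another rule. (iii) No proper subset of $\A$ is closed under all the functions $f_k$ that occur in rules, including the constants $f_1$.
\end{ass}

\begin{ex}\label{room}\textbf{(Stable Matching)}
Let $d_i$ be Poisson, and let the slots list $i$'s acceptable partners in order of preference. Take $\A=\{0,1\}$, and let $a_{ik}=1$ if and only if $\sum_{l<k}b_{il}$ is below a fixed positive quota. Equilibria are then the stable matchings, where two agents are matched if both send $1$.
\end{ex}

A locally recursive model from Section \ref{ru} takes this form as follows. Put $W_i=Je^{-MC_i}$. Let $i$ \emph{consider} $j$ with probability $|\mathcal X|e^{\bar U}W_i/J$; with probability tending to one all these numbers are below one. She also draws a uniform target type $t_{ij}$ and a standard exponential $e_{ij}$. If she considers $j$ and $t_{ij}=x_j$, set $\varepsilon_{ij}=MC_i-\bar U+e_{ij}$. Otherwise draw $\varepsilon_{ij}$ conditional on being below $MC_i-\bar U$. By lack of memory, the shocks have the correct law.

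Pairs who consider each other form the pre-network. Agent $i$ orders her slots by applying $\prec_{x_i}$ to the target types, with ties broken at random. She sends the signal
\[\left(x_i,\ t_{ij},\ \{(s,s'):U^*(x_i,t_{ij},s,s')+e_{ij}\geq\bar U\},\ s\right),\]
whose last entry is her statistic for a partner of type $t_{ij}$. A link is a function of the two signals on it, so (\ref{rule}) holds, and equilibria correspond one-to-one to pairwise stable networks.

The \emph{associated signal model} uses these rules, with $W_i$ standard exponential and $d_i$ Poisson with mean $\bar dW_i$, where $\bar d=|\mathcal X|^2e^{2\bar U}$. It satisfies Assumption \ref{basic}. Part (iii) holds because any link counts can be produced by links with large shocks to agents with one slot. The law of its pre-network differs slightly from that in Section \ref{ru}, and Theorem \ref{transfer} accounts for the difference.

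\subsection{Network Moments}

We consider vector-valued moments
\[\hat m_n(\sigma)=\frac1n\sum_{i=1}^ng(\omega_i,b_{i1},\dots,b_{id_i}),\qquad \E\max_b|g(\omega_i,b)|^2<\infty.\]
They include degree distributions, star counts, and link frequencies by the types and payoff-relevant statistics of the two endpoints.

For a distribution $\eta$ on $\A$, let $\P_\eta$ describe independent agents who receive i.i.d.\ signals from $\eta$. The many-player limit is given by
\[\Psi(\eta)(a)=\bar d^{-1}\E_\eta\#\{k:a_k=a\},\qquad m_0(\eta)=\E_\eta g.\]
Both maps are continuously differentiable. By Assumption \ref{basic}(iii), every fixed point $\eta=\Psi(\eta)$ has full support. Let $A$ be the Jacobian of $\Psi$ at $\eta$, acting on vectors whose entries sum to zero. The fixed point is \emph{regular} if $I-A$ is invertible.

The \emph{$k$-fold replica} of the model has signals in $\A^k$ and applies each rule coordinate by coordinate. Its equilibria are the $k$-tuples of equilibria of the original model. We write $\Psi_k$ for its fixed-point map.

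\section{Potential Values on Random Trees}\label{trees}

\subsection{Dependence on Distant Agents}

A \emph{typical slot} is a pair (rule, $k$) drawn from the distribution $\bar d^{-1}\E\sum_{k\leq d}\delta_{(\mathrm{rule},k)}$. The random tree $T$ has a typical slot at its root $o$, and $k-1$ independent copies of $T$ attached to the earlier slots. A fixed point $\eta$ defines a \emph{tree process} $(X_v)$. It satisfies (\ref{rule}) at each vertex, and given the tree cut at depth $t$, its values at depth $t$ are i.i.d.\ with law $\eta$. These values play the role of Menzel's potential values. Put
\[\mu_T=\P(X_o\in\cdot\mid T),\qquad \eta^{(k)}=\E\,\mu_T^{\otimes k}.\]
Then $\eta^{(k)}$ is a fixed point of $\Psi_k$. Its tree process consists of $k$ copies of $X$ that are independent given $T$.

For ordered pairs of distinct signals, define
\[R[(a,a'),(b,b')]=\bar d^{-1}\E_\eta\sum_{l<k\leq d}\mathbf 1\left\{f_k|_{b_l=b}=a,\ f_k|_{b_l=b'}=a'\right\}.\]
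This matrix records how a change in one received signal produces changes in sent signals. Let $\rho$ be its spectral radius.

\begin{lem}\label{endo}
Suppose Assumption \ref{basic} holds. Every eigenvalue of $A$ is an eigenvalue of $R$. If $\rho<1$, the only fixed point of $\Psi_2$ with both marginals $\eta$ is concentrated on the diagonal. If $\rho>1$, then $\eta^{(2)}$ is not concentrated on the diagonal.
\end{lem}

\subsection{Joint Distribution of Several Equilibria}

A \emph{circuit} is a finite tree of pairs (rule, $k$) in which some inputs are left open. It maps the signals at its open leaves to a signal at its root. A circuit \emph{of depth $t$} is one obtained by cutting a tree at depth $t$. By Assumption \ref{basic}(iii), every signal is the output of a circuit without open leaves. The next condition is used only when $\rho>1$.

\begin{ass}\label{irr}\textbf{(Irreducibility)}
There are distinct signals $\mathsf0,\mathsf1$ and an integer $t_0\geq1$ with the following properties.
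\begin{itemize}
\item[(i)] The range of each circuit of depth $t_0$ is contained in the range of some circuit whose open leaves are restricted to $\{\mathsf0,\mathsf1\}$.
\item[(ii)] If switching one leaf from $a$ to $a'$ can change the output of a circuit of depth $t_0$, then some circuit with one open leaf maps $\A$ into $\{\mathsf0,\mathsf1\}$ and separates $a$ from $a'$.
\item[(iii)] The minimum and the maximum on $\{\mathsf0,\mathsf1\}$ are computed by circuits.
\end{itemize}
\end{ass}

Parts (i) and (ii) say that all long-range influence can pass through a single binary channel. This excludes, for instance, two unrelated games played side by side. Part (iii) excludes games built only from parity checks.

\begin{ex}\label{three}\textbf{(Supply Networks, continued)}
Example \ref{supply} satisfies Assumption \ref{irr} with $t_0=1$. Let $\mathsf0,\mathsf1$ be the signals by which a supplier in a given sector reports zero or one supplier to a given customer sector. An agent with one supplier slot reports whether that link formed. With a suitable shock she copies a binary report (increasing payoffs) or negates it (decreasing payoffs), so such reports can be carried to any sector. This gives (ii), and agents with $\bar s$ supplier slots give (i). For (iii), merge two reports at an agent with two supplier slots. With increasing payoffs, apply the threshold one or two at the next step. With decreasing payoffs, use a closed walk of even length and merge at the first or the second step.

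For a numerical case, let three sectors form a cycle, with $\bar s=1$, $e^{2\bar U}=3\lambda$, $\lambda>1$, and customer payoff $\bar U-s\log\lambda$. Let $z_x$ be the probability that a supplier in sector $x$ reports no supplier. At a typical slot $W$ has a Gamma$(2)$ law, so
\[z_x=(1+h_x)^{-2},\qquad h_x=1+(\lambda-1)z_{x+1}.\]
The third iterate of this map is decreasing, so the fixed point is unique and $h_x\equiv h$. The nonzero eigenvalues of $R$ are $\rho$ times the sixth roots of unity, where
\[\rho=2(\lambda-1)(1+h)^{-3}=2(h-1)/(h+1).\]
Hence $\rho>1$ if and only if $\lambda>33$. By comparison, the links whose presence depends on other links have branching number $4(\lambda-1)$, so they percolate as soon as $\lambda>5/4$.
\end{ex}

Let $\A_k\subset\A^k$ be the set of tuples that circuits produce from leaves in $\{\mathsf0,\mathsf1\}^k$.

\begin{lem}\label{join}\textbf{(Conditional Independence)}
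Suppose Assumptions \ref{basic} and \ref{irr} hold and $\rho>1$. Then for every $k$:
\begin{itemize}
\item[(i)] The support of $\eta^{(k)}$ is $\A_k$, and every $k$-tuple of equilibria takes its values in $\A_k$.
\item[(ii)] If a fixed point of $\Psi_k$ has all marginals $\eta$, and no two of its coordinates are equal almost surely, then it is $\eta^{(k)}$.
\item[(iii)] Let $A_k$ be the Jacobian at $\eta^{(k)}$ of $\Psi_k$ restricted to distributions on $\A_k$. Its nonzero eigenvalues consist of $k$ copies of those of $A$, together with numbers of modulus less than one.
\end{itemize}
\end{lem}

\section{Aggregate States and the Number of Equilibria}\label{agg}

This section works under $\P^\circ$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Equilibrium Condition}

An assignment of received signals determines the sent signals through (\ref{rule}). Its \emph{profile} $N=(N_{ab})$ counts the slots that send $a$ and receive $b$. The profile of an equilibrium is \emph{admissible}, meaning symmetric with even diagonal. Write $\pi=N/2M$, let $\hat\eta$ be its marginal, and put $p(b|a)=\pi(a,b)/\hat\eta(a)$, defined arbitrarily if $\hat\eta(a)=0$. An assignment with admissible profile $N$ is an equilibrium with probability
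\begin{equation}\label{theta}
\theta(N)=\frac{\prod_{a<b}N_{ab}!\,\prod_a(N_{aa}-1)!!}{(2M-1)!!}=:\kappa(N)e^{-MH(\pi)},
\end{equation}
where $H$ denotes entropy. By Stirling's formula, $\kappa(N)$ is of the order $\prod_{a<b}(1+N_{ab})^{1/2}$.

Let $\P_p$ describe independent agents who go through their slots in order and draw $b_k$ from $p(\cdot|a_k)$. Let $q_n\to1/2$ be the probability that $\sum_id_i$ is even.

\begin{lem}\label{count}\textbf{(Counting Identity)}
Let $B$ be a measurable set of characteristics and assignments that all have the admissible profile $N$. Then
\[\E^\circ\#\{\text{equilibria in }B\}=q_n^{-1}\kappa(N)\sqrt{\P_p(B)\,\P_{\hat\eta}(B)}.\]
\end{lem}

An event that is exponentially unlikely under independent sampling is therefore exponentially unlikely to hold in any equilibrium.

\begin{lem}\label{conc}
Suppose Assumption \ref{basic}(i) holds and $|g|\leq C(1+d)$. For each $\epsilon>0$, the expected number of equilibria with
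\begin{equation}\label{far}
\min_{\eta=\Psi(\eta)}\left(\left|N/(n\bar d)-\eta\otimes\eta\right|+|\hat m_n-m_0(\eta)|\right)>\epsilon
\end{equation}
is $O(e^{-cn})$. Each moment of the number of equilibria grows at most polynomially in $n$.
\end{lem}

\subsection{Fluctuations at a Regular Fixed Point}

Fix a regular fixed point $\eta$, and $\delta>0$ such that no other fixed point lies within $2\delta$ of it. Let $\Eq_n$ be the set of equilibria with $|\hat\eta-\eta|\leq\delta$, and put
\[G_n(\sigma)=\sqrt n\,(\hat m_n(\sigma)-m_0(\eta)).\]
Choose a function $u$ on $\A$ such that $\bar d\sum_au(a)v(a)=\nabla m_0(\eta)(I-A)^{-1}v$ whenever the entries of $v$ sum to zero. Define
\[\tilde g=g+\sum_{k\leq d}\left(u(a_k)-u(b_k)\right),\qquad \Delta_k=\tilde g-\sum_b\eta(b)\,\tilde g|_{b_k=b}.\]
Take two independent typical slots, along with the characteristics of their owners. Let each receive the signal sent by the other, while all other received signals are i.i.d.\ $\eta$. Let $\Delta,\tilde\Delta$ be the values of $\Delta_k$ at these two slots, and set
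\begin{equation}\label{Sigma}\Sigma=\var_\eta(\tilde g)+\bar d\,\E[\Delta\tilde\Delta'].\end{equation}
The passage from $g$ to $\tilde g$ is Menzel's adjustment for the response of the aggregate state. The second term in (\ref{Sigma}) is the covariance between neighbors.

\begin{lem}\label{gauss}
Suppose Assumption \ref{basic}(i)--(ii) holds, and let $\eta$ be a regular fixed point with full support. For bounded continuous $f$ and $Z\sim N(0,\Sigma)$,
\[\E^\circ\sum_{\sigma\in\Eq_n}f(G_n(\sigma))\to\frac{\E f(Z)}{|\det(I-A)|}.\]
\end{lem}

Under the conditions of Lemma \ref{join}, this also applies to the replica on $\A_k$ at $\eta^{(k)}$, with $g$ evaluated in each coordinate. The adjustment for the $j$th copy of $g$ is $u$ applied to the $j$th coordinate. Each block of (\ref{Sigma}) therefore involves at most two coordinates. The diagonal blocks equal $\Sigma$, and the others equal a symmetric matrix $\Sigma_0$ that does not depend on $k$. Since these block matrices are positive semidefinite for all $k$, we have $0\leq\Sigma_0\leq\Sigma$.

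\subsection{Short Cycles and Nearby Equilibria}

Let $\P_n^*$ be the law of a pair (economy, $\sigma$) that gives each event a probability proportional to the expected number of $\sigma\in\Eq_n$ for which it holds.

A \emph{decorated cycle} $\mathsf c$ is a cycle of agents with a tree attached at each remaining slot. To generate such a tree, attach a typical slot and repeat at all other slots of its owner. Let $\nu_\ell$ be $1/(2\ell)$ times the $\ell$-fold product of $\bar d^{-1}\E\sum_{k\neq l}\delta_{(\mathrm{rule},k,l)}$, with independent trees attached. Here $k$ and $l$ are the slots facing the two neighbors on the cycle. Put $\nu=\sum_{\ell\geq1}\nu_\ell$.

Given $\mathsf c$, draw the signals that flow toward the cycle from the tree process conditional on the trees. A \emph{solution} is a completion of these signals to an equilibrium on $\mathsf c$. There are at most $|\A|^2$ solutions, since the two signals on one edge of the cycle determine the rest. Let $\Theta(\mathsf c,\cdot)$ be the expected counting measure of solutions, and $s(\mathsf c)$ its total mass.

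Convergence of cycles below means convergence in distribution, for each $L$, of the collection of radius-$L$ neighborhoods of cycles of length at most $L$.

\begin{lem}\label{cyc}
Suppose the conditions of Lemma \ref{gauss} hold.
\begin{itemize}
\item[(i)] Under $\P^\circ$, the cycles converge to a Poisson process $\Xi$ with intensity $\nu$.
\item[(ii)] Under $\P_n^*$, the cycles with their signals converge to a Poisson process with intensity $\nu(d\mathsf c)\Theta(\mathsf c,\cdot)$, independent of the limit of $G_n$. The empirical distribution of a slot's signal and its radius-$L$ neighborhood converges in probability to that given by the tree process.
\item[(iii)] $\int(s-1)\,d\nu_\ell=\tr(A^\ell)/\ell$.
\end{itemize}
\end{lem}

\begin{lem}\label{gap}
Suppose Assumption \ref{basic} holds and $1$ is not an eigenvalue of $R$. There is $\delta_0>0$ such that
\[\lim_{L\to\infty}\limsup_{n}\P_n^*\left(\text{some equilibrium differs from $\sigma$ in $j$ sent signals, }L<j\leq\delta_0n\right)=0.\]
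Under the conditions of Lemma \ref{join}, the same holds for each coordinate of $\sigma$ when $\P_n^*$ is formed from the replica at $\eta^{(k)}$.
\end{lem}

\section{Asymptotic Results}\label{results}

We now return to the law $\P$. The first result places no restriction on $\rho$.

\begin{thm}\label{lln}
Suppose Assumption \ref{basic} holds.
\begin{itemize}
\item[(i)] If $|g|\leq C(1+d)$, the probability that some equilibrium satisfies (\ref{far}) is $O(e^{-cn})$.
\item[(ii)] At every regular fixed point, for bounded continuous $f$ and $Z\sim N(0,\Sigma)$,
\[\E\sum_{\sigma\in\Eq_n}f(G_n(\sigma))\to\frac{\exp\{-\tr A-\frac12\tr A^2\}}{|\det(I-A)|}\,\E f(Z).\]
In particular, $\max_{\sigma\in\Eq_n}|\hat m_n(\sigma)-m_0(\eta)|=O_P(n^{-1/2})$.
\end{itemize}
\end{thm}

The main theorem describes the entire set $\Eq_n$. Convergence refers to the weak topology on finite measures.

\begin{thm}\label{main}\textbf{(Limit of the Equilibrium Set)}
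Suppose Assumption \ref{basic} holds, and let $\eta$ be a fixed point at which $1$ is not an eigenvalue of $R$.
\begin{itemize}
\item[(i)] If $\rho<1$, then
\[\sum_{\sigma\in\Eq_n}\delta_{G_n(\sigma)}\stackrel d\to r\,\delta_Z,\]
where $Z\sim N(0,\Sigma)$ and $r$ is an independent nonnegative integer with $\P(r\geq1)>0$.
\item[(ii)] If $\rho>1$ and Assumption \ref{irr} holds, then
\[\sum_{\sigma\in\Eq_n}\delta_{G_n(\sigma)}\stackrel d\to\sum_{j=1}^Kr_j\,\delta_{Z_0+Z_j}.\]
Here $Z_0\sim N(0,\Sigma_0)$ and $Z_1,Z_2,\ldots\sim N(0,\Sigma-\Sigma_0)$ are independent of each other and of $(K,r_1,\dots,r_K)$. The $r_j$ are positive integers. The count $K$ is Poisson with a random mean $\Lambda$, given in (\ref{Lambda}), and $0<\E\Lambda<\infty$.
\end{itemize}
\end{thm}

In both cases the fixed point is attained with positive limiting probability. This includes fixed points that are unstable under iteration of $\Psi$, which have $\rho>1$ by Lemma \ref{endo}.

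A \emph{selection} is any rule for choosing an element of $\Eq_n$. It may be random and may depend on all shocks. Call a moment \emph{conserved} if for every $n$ it almost surely takes the same value in all equilibria.

\begin{cor}\label{sel}\textbf{(Equilibrium Selection)}
Condition on $\Eq_n\neq\emptyset$. In case (i) of Theorem \ref{main}, $G_n\stackrel d\to N(0,\Sigma)$ under every selection. In case (ii):
\begin{itemize}
\item[(a)] Under uniform selection, $G_n\stackrel d\to N(0,\Sigma)$.
\item[(b)] If $g$ is scalar and the moment is not conserved, then $\Sigma_0<\Sigma$. Under the selection that maximizes $\hat m_n$, the limit of $G_n$ has positive mean and is not normal.
\item[(c)] If the boundary of a Borel set $B$ is null under $N(0,\Sigma)$, the largest probability of $G_n\in B$ over all selections converges to
\[1-\E\left[\P(Z_0+Z_1\notin B\mid Z_0)^K\,\middle|\,K\geq1\right].\]
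\item[(d)] For every selection and every $L$, any predictor of a slot's signal from the rules in its radius-$L$ neighborhood is wrong at a fraction of slots that is at least $1-\E\max_a\mu_T(a)-o_P(1)$. The constant $1-\E\max_a\mu_T(a)$ is positive.
\end{itemize}
\end{cor}

Under these assumptions, a scalar moment that is not conserved is therefore asymptotically normal for all selections if and only if $\rho<1$. Part (c) gives the exact asymptotic critical values for tests that are robust to selection within $\Eq_n$.

In the three-sector model of Example \ref{three}, the number of links is not conserved. Take six agents in a cycle, each of whom buys from the next only if the latter has no supplier, and attach one further customer of this kind. The two equilibria have three and four links. So the link count is asymptotically normal under all selections if $\lambda<33$, and this fails if $\lambda>33$. Yet the aggregate fixed point is unique and regular for every $\lambda$. In Example \ref{room} with quota one, $\rho=1-x/(e^x-1)$ with $x=\bar d\eta(1)$, so case (i) applies at every mean degree.

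Finally, the results carry over to the structural model, up to a bias and a change in the common variance component.

\begin{thm}\label{transfer}
Consider the model of Section \ref{ru} with locally recursive payoffs, and compute $\Psi$, $m_0$, $R$, $\Sigma$ and $\Sigma_0$ from the associated signal model. The probability in Theorem \ref{lln}(i) tends to zero, and the $O_P(n^{-1/2})$ bound in part (ii) holds. Moreover, there are a bounded deterministic sequence $B_n$ and a symmetric matrix $\Omega$ such that Theorem \ref{main} and Corollary \ref{sel} hold with $G_n-B_n$, $\Sigma+\Omega$ and $\Sigma_0+\Omega$ in place of $G_n$, $\Sigma$ and $\Sigma_0$.
\end{thm}

\section{Conclusion}\label{concl}

With locally recursive payoffs, the aggregate fixed-point condition describes every pairwise stable network to first order, however strong the interactions. It determines the distribution of the error only when $\rho<1$. Beyond that threshold a third kind of multiplicity appears, alongside multiple aggregate states and multiple local outcomes: equilibria can share an aggregate state and still differ throughout the network. Selection among them affects moments at the order that matters for inference.

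We have not treated critical fixed points, reducible models with $\rho>1$, or the joint law of equilibria near different fixed points. Payoffs with transitivity or with feedback among an agent's own links are also outside our results.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Aldous, D., and A. Bandyopadhyay (2005): ``A survey of max-type recursive distributional equations,'' \emph{Annals of Applied Probability}, 15, 1047--1110.

Bollob\'as, B. (1980): ``A probabilistic proof of an asymptotic formula for the number of labelled regular graphs,'' \emph{European Journal of Combinatorics}, 1, 311--316.

Bordenave, C., and P. Caputo (2015): ``Large deviations of empirical neighborhood distribution in sparse random graphs,'' \emph{Probability Theory and Related Fields}, 163, 149--222.

Cao, S. (2021): ``Central limit theorems for combinatorial optimization problems on sparse Erd\H os--R\'enyi graphs,'' \emph{Annals of Applied Probability}, 31, 1687--1723.

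Gao, W. Y., and M. Li (2026): ``Single-network finite-sample inference in strategic network formation models,'' arXiv:2607.27505.

Heckman, J. (1978): ``Dummy endogenous variables in a simultaneous equation system,'' \emph{Econometrica}, 46, 931--959.

Herings, P. J.-J., A. Predtetchinski, and C. Seel (2026): ``The expected number of pairwise stable networks,'' arXiv:2606.23440.

Jackson, M., and A. Wolinsky (1996): ``A strategic model of social and economic networks,'' \emph{Journal of Economic Theory}, 71, 44--74.

Janson, S. (1995): ``Random regular graphs: asymptotic distributions and contiguity,'' \emph{Combinatorics, Probability and Computing}, 4, 369--405.

Leung, M., and H. R. Moon (2026): ``Normal approximation in large network models,'' arXiv:1904.11060, version of March 2026.

Mach, T., A. Sturm, and J. Swart (2018): ``A new characterization of endogeny,'' \emph{Mathematical Physics, Analysis and Geometry}, 21, 30.

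Marcus, S., A. Turner, G. Bunin, and B. Derrida (2026): ``Fixed points of Boolean networks with sparse connections,'' arXiv:2603.01008.

Menzel, K. (2016): ``Strategic network formation with many agents,'' working paper, New York University.

Menzel, K. (2021): ``Central limit theory for models of strategic network formation,'' arXiv:2111.01678.

Pittel, B. (1993): ``The `stable roommates' problem with random preferences,'' \emph{Annals of Probability}, 21, 1441--1477.

Robinson, R., and N. Wormald (1994): ``Almost all regular graphs are Hamiltonian,'' \emph{Random Structures and Algorithms}, 5, 363--374.

Samuelsson, B., and C. Troein (2005): ``Random maps and attractors in random Boolean networks,'' \emph{Physical Review E}, 72, 046112.

van der Vaart, A. (1998): \emph{Asymptotic Statistics}. Cambridge University Press.

Warren, J. (2006): ``Dynamics and endogeny for recursive processes on trees,'' arXiv:math/0506038.

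Witsenhausen, H. (1975): ``On sequences of pairs of dependent random variables,'' \emph{SIAM Journal on Applied Mathematics}, 28, 100--113.
\par}

\appendix

\section{Proofs for Section \ref{setup}}

\subsection*{Proof of Proposition \ref{nec}}
For a type $x$, write $z\to y$ if $\beta_z(x,y)\neq0$ or $\gamma_z(y,x)\neq0$. If this relation is acyclic for every $x$, its linear extensions make payoffs locally recursive. Otherwise take a type $x$ and a shortest cycle $z_1\to\dots\to z_\ell\to z_1$. Consider a star with a center of type $x$ and leaves of types $z_1,\dots,z_\ell$. If $\ell=1$, use two leaves of type $z_1$.

By minimality, the payoffs of each link in the star depend only on the preceding link. With positive probability, one side of each link accepts for exactly one state of the preceding link, and the other side always accepts. Each link then copies or negates its predecessor, so the star has zero or two stable subnetworks.

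Given the $W_i$, the pairs that are mutually acceptable at payoff $\bar U$ occur independently with probabilities $e^{2\bar U}W_iW_j/J^2$. A given agent is the center of an isolated star as above with a probability that has a positive limit, and these events are asymptotically independent for two agents. By Chebyshev's inequality there are at least $cn$ such stars with probability tending to one. The number of stable networks is a product over components. \qed

\section{Proofs for Section \ref{trees}}

\subsection*{Proof of Lemma \ref{endo}}
Differentiating $\Psi$ gives
\[A(\delta_b-\delta_{b'})=\sum_{a\neq a'}R[(a,a'),(b,b')]\,(\delta_a-\delta_{a'}).\]
So $A$ is a quotient of $R$, which proves the first claim.

Resample one value at depth $t$. The expected number of leaves at which this changes $X_o$ is at most $C\|R^t\|$, because the side inputs along the path to the root are i.i.d.\ $\eta$. If $\rho<1$, the Efron--Stein inequality shows that $X_o$ is a function of $T$. In the tree process of any fixed point of $\Psi_2$ with marginals $\eta$, both coordinates equal this function.

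Now let $\rho>1$. By martingale convergence, $\pi_t:=\Psi_2^t(\eta\otimes\eta)\to\eta^{(2)}$, and by Jensen's inequality $\pi_t(a,a)\geq\eta(a)^2$. Let $v_t$ be the off-diagonal part of $\pi_t$. Keeping only the cases in which exactly one input disagrees gives $v_{t+1}\geq R_tv_t$. Here $R_t$ is defined like $R$, with the other inputs of $f_k$ weighted by the diagonal of $\pi_t$.

Suppose $\eta^{(2)}$ were diagonal. Then $R_t\to R$, and both matrices have the same positive entries, so $R_t\geq c_tR$ with $0<c_t\to1$. Let $w\geq0$ be a Perron vector of $R$ with $w\leq v_0$. Then $v_t\geq\rho^tc_0\cdots c_{t-1}w$ is unbounded, a contradiction. \qed

\subsection*{Proof of Lemma \ref{join}}
\emph{Step 1: Classes.} Consider the equivalence relation on $\A$ generated by the pairs $(\phi(\mathsf0),\phi(\mathsf1))$, where $\phi$ is a circuit with one open leaf. Any input of a circuit can be held fixed by attaching a circuit without open leaves. Changing inputs one at a time then shows two things. The class of an output depends only on the classes of the inputs, and each tuple in $\A_k$ lies within one class.

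By Assumption \ref{irr}(i), a circuit of depth $t_0$ maps arbitrary tuples into $\A_k$. Hence tuples of equilibria and fixed points of $\Psi_k$ live on $\A_k$. Also, the class of $X_o$ is a function of the tree cut at depth $t_0$.

\emph{Step 2: Supports.} Let $\pi$ be a fixed point as in (ii), with $k\geq2$. Its support $\mathcal S$ is closed under circuits and contains the constant tuples. By Assumption \ref{irr}(iii), $\mathcal S_0=\mathcal S\cap\{\mathsf0,\mathsf1\}^k$ is a lattice.

For $j\neq l$, some circuit of depth $t_0$ with leaves in $\mathcal S$ has different outputs in coordinates $j$ and $l$. Switch its leaves one at a time from their $j$th to their $l$th entry. One of these switches changes the output, and Assumption \ref{irr}(ii) then gives an element of $\mathcal S_0$ that separates $j$ from $l$.

Let $v$ be the minimum of the elements of $\mathcal S_0$ with last entry $\mathsf1$, and $v'$ the maximum of those with last entry $\mathsf0$. For each $j<k$, separation gives $v_j=\mathsf0$ or $v'_j=\mathsf1$. So $v'$ and $v\vee v'$ differ in the last entry only. Applying $\phi$ shows that for each generating pair there is $y$ with $(y,\phi(\mathsf0)),(y,\phi(\mathsf1))\in\mathcal S$. View $\mathcal S$ as a bipartite graph between the first $k-1$ coordinates and the last. We have shown that it is connected within each class. Hence, given the class, the maximal correlation between the two sides is at most some $\gamma<1$.

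By Lemma \ref{endo}, this applies to $\eta^{(k)}$. In that case $\mathcal S_0$ is invariant under permutations. So $v$ has a single entry $\mathsf1$, and $\mathcal S_0=\{\mathsf0,\mathsf1\}^k$. This proves (i).

\emph{Step 3: Hoeffding decomposition.} Let $\F_t$ be generated by the tree cut at depth $t$ and the classes of the values at depth $t$. By Step 1, $\F_t$ increases to $\sigma(T)$. Given $\F_t$, the values at depth $t$ are independent. For a function $\varphi$ on $\A$, let $\varphi(X_o)=\sum_S\varphi_S$ be the conditional Hoeffding decomposition over sets $S$ of vertices at depth $t$. Put $w_t(j)=\E\sum_{|S|=j}\varphi_S^2$. We claim that $w_t(j)\to0$ for every $j\geq1$.

For each $a$, fix a circuit without open leaves whose output is $a$. Let $\epsilon>0$ be the smallest probability that $T$ equals one of these. If the subtree at $v$ is the circuit for $a$, then $T$ reveals that $X_v=a$. Given $X_v=a$, this has probability at least $\epsilon$. Thinning with independent coins, we can reveal each $X_v$ with probability exactly $\epsilon$, independently of all the values. Given $\F_t$ and the revealed values, the conditional expectation of $\varphi(X_o)$ is the sum of the $\varphi_S$ for which all of $S$ is revealed. Comparing second moments gives
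\begin{equation}\label{erase}\sum_{j\geq0}\epsilon^jw_t(j)\leq\E\left[\E[\varphi(X_o)\mid T]^2\right]=\lim_{t}w_t(0),\end{equation}
which proves the claim. Note also that $\sum_jw_t(j)=\E\varphi(X_o)^2$.

\emph{Step 4: Proof of (ii).} Let $(Y,X)$ be the tree process of $\pi$, where $Y$ collects the first $k-1$ coordinates. Decompose a function $\chi(Y_o)=\sum_S\chi_S$ in the same way. Given $\F_t$, the terms $\varphi_S$ and $\chi_{S'}$ are orthogonal for $S\neq S'$. For $S=S'\neq\emptyset$ their correlation is at most $\gamma^{|S|}$, since operator norms multiply under tensor products. Hence
\[\left|\E\operatorname{Cov}(\varphi(X_o),\chi(Y_o)\mid\F_t)\right|\leq\|\chi\|_\infty\Big(\sum_{j\geq1}\gamma^{2j}w_t(j)\Big)^{1/2}\to0.\]
So $X_o$ and $Y_o$ are independent given $T$, and (ii) follows by induction on $k$.

\emph{Step 5: Proof of (iii).} Let $V_k$ be the space of signed measures on $\A_k$ with mass zero on each class. The class distribution of $\Psi_k^{t_0}(\pi)$ does not depend on $\pi$. Thus the range of $A_k^{t_0}$ lies in the invariant subspace $V_k$, which therefore carries all nonzero eigenvalues. Taking marginals gives a map $V_k\to V_{k-1}\oplus V_1$ that intertwines $A_k$ with $A_{k-1}\oplus A$. It is onto by the connectivity in Step 2. By induction it suffices to show that $A_k^t\to0$ on its kernel.

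Take $\dot\pi$ in the kernel and put $\pi_\xi=\eta^{(k)}+\xi\dot\pi$ for small $\xi$. Expand the integral of $\chi\otimes\varphi$ under $\Psi_k^t(\pi_\xi)$ as in Step 4. The marginals do not depend on $\xi$, so neither do the functions $\varphi_S$ and $\chi_S$. The term indexed by $S$ involves a tensor product of $|S|$ operators, each affine in $\xi$ and of norm at most $\gamma$ at $\xi=0$. Differentiating,
\[\left|(A_k^t\dot\pi)(\chi\otimes\varphi)\right|\leq C\Big(\sum_{j\geq1}j^2\gamma^{2j-2}w_t(j)\Big)^{1/2}\to0.\]
\qed

\section{Proofs for Section \ref{agg}}

\subsection*{Proof of Lemma \ref{count}}
By (\ref{rule}), $a_k$ is known before $b_k$ is drawn. So for any kernel $p'$, an assignment with profile $N$ has probability $\prod p'(b|a)^{N_{ab}}$ under $\P_{p'}$, given the characteristics. If this product is positive, then
\begin{equation}\label{tilt}
\E^\circ\#\{\text{equilibria in }B\}=q_n^{-1}\theta(N)\,\P_{p'}(B)\prod_{a,b}p'(b|a)^{-N_{ab}}.
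\end{equation}
The last product equals $e^{2M(H(\pi)-H(\hat\eta))}$ for $p'=p$, and $e^{2MH(\hat\eta)}$ for $p'=\hat\eta$. Take the geometric mean of the two identities and use (\ref{theta}). \qed

\subsection*{Proof of Lemma \ref{conc}}
Use Lemma \ref{count} with $\P_p(B)\leq1$. Profiles with $|2M/n-\bar d|>\bar d/2$ contribute at most
\[C\sum_{|2M/n-\bar d|>\bar d/2}(1+M)^C\,\P_{\hat\eta}\Big(\sum_id_i=2M\Big)^{1/2}=O(e^{-cn}).\]
There are polynomially many other profiles, so the expected number of equilibria is polynomially bounded. Applying this to the replicas bounds the higher moments.

Under $\P_{\hat\eta}$, the quantities $N/(n\bar d)$ and $\hat m_n$ are i.i.d.\ averages with means $\Psi(\hat\eta)\otimes\hat\eta$ and $m_0(\hat\eta)$. By Bernstein's inequality, a deviation larger than $\epsilon'$ has probability $O(e^{-cn})$, uniformly in $\hat\eta$. If an admissible profile has no such deviation, its first marginal gives $|\Psi(\hat\eta)-\hat\eta|\leq C\epsilon'$. By compactness and continuity, (\ref{far}) then fails when $\epsilon'$ is small enough. \qed

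\subsection*{Proof of Lemma \ref{gauss}}
By the Cram\'er--Wold device we may take $g$ to be scalar. The terms added in $\tilde g$ cancel at an equilibrium, so we may compute $G_n$ from $\tilde g$. Let $D=|\A|$ and $y=(N-n\bar d\,\eta\otimes\eta)/\sqrt{n\bar d}$. By Lemma \ref{conc} with $g=0$, we need only consider $|y|\leq\epsilon\sqrt n$ for a small $\epsilon$.

\emph{Step 1: Tails.} Every signal $a$ is sent at some slot of some rule. Truncate this rule just before and just after that slot. The two one-agent profiles can differ by exactly the unit matrix at $(a,b)$, for any $b$. So the differences of one-agent profiles generate $\mathbb Z^{D^2}$. Fourier inversion gives $\P_{p'}(N)\leq Cn^{-D^2/2}$, uniformly over kernels that are bounded away from zero.

Split the agents into two halves. If the total deviates from its mean, one half accounts for at least half of the deviation. Apply Bernstein's inequality to that half and the preceding bound to the other. This gives
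\[\P_{\hat\eta}(N)\leq Cn^{-D^2/2}\exp\left\{-c\,|N-n\bar d\,\Psi(\hat\eta)\otimes\hat\eta|^2/n\right\}.\]
The norm in the exponent is at least $cn|\hat\eta-\Psi(\hat\eta)|$, and hence at least $cn|\hat\eta-\eta|$ by regularity. It is therefore at least $c\sqrt n|y|$. By Lemma \ref{count}, the expected number of equilibria with profile $N$ is at most $Cn^{-D(D+1)/4}e^{-c|y|^2}$. Admissible profiles form a lattice of dimension $D(D+1)/2$, so large values of $|y|$ are uniformly negligible.

\emph{Step 2: Local limit.} Use (\ref{tilt}) with $p'=\eta$. The factor multiplying $\P_\eta(B)$ is $q_n^{-1}\kappa(N)\exp\{M\,\mathrm{KL}(\pi\|\eta\otimes\eta)\}$.

Decompose $L^2(\eta\otimes\eta)$ orthogonally into constants, centered functions of $a$, centered functions of $b$, symmetric interactions and antisymmetric interactions. Let $(y_0,\alpha,\beta,\gamma_+,\gamma_-)$ be the components of $y/(\eta\otimes\eta)$. Symmetry of $N$ means that $\alpha=\beta$ and $\gamma_-=0$. For bounded symmetric $y$,
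\[M\,\mathrm{KL}(\pi\|\eta\otimes\eta)=\tfrac12|\beta|^2+\tfrac14|\gamma_+|^2+o(1).\]

Under $\P_\eta$, the pair $(y,G_n)$ converges to a Gaussian vector $(Y,G)$, and $Y$ has a density $\varphi_Y$. The lattice local limit theorem gives
\[(n\bar d)^{D^2/2}\,\E_\eta[f(G_n);N]=\varphi_Y(y)\E[f(G)\mid Y=y]+o(1),\]
uniformly for bounded $y$. (For $f(x)=e^{itx}$ this is the usual Fourier inversion, and the general case follows from L\'evy's continuity theorem.) Summing over admissible $N$, the limit we seek is
\begin{equation}\label{integral}
C_0\int_{\alpha=\beta,\ \gamma_-=0}\varphi_Y(y)\,e^{|\beta|^2/2+|\gamma_+|^2/4}\,\E[f(G)\mid Y=y]\;dy_0\,d\beta\,d\gamma_+.
\end{equation}
By Stirling's formula, $C_0$ depends only on $\eta$ and $\bar d$.

\emph{Step 3: The Gaussian integral.} Write $\mathcal T\phi=\sum_k\phi(a_k,b_k)$. If $\phi(a,\cdot)$ is centered for every $a$, this is a sum of martingale differences. Its variance is $\bar d\|\phi\|^2$ because $\Psi(\eta)=\eta$. Hence $\beta$ and $\gamma=(\gamma_+,\gamma_-)$ are jointly standard normal, and they are uncorrelated with $y_0$.

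For centered $v$, the sum $\sum_kv(b_k)$ is the score for perturbing $\eta$ in the direction $\eta v$. So the regression coefficient of $\alpha$ on $\beta$ is $A$, expressed in these coordinates. That of $G$ on $\beta$ is zero, by the choice of $u$. Thus
\[y_0=\xi_0,\qquad\alpha=A\beta+S\gamma+\xi_1,\qquad G=\bar d^{1/2}\langle\Gamma,\gamma\rangle+\xi_2,\]
where $S$ is a matrix and $\xi$ is independent of $(\beta,\gamma)$. Here $\Gamma(a,b)$ is the mean of $\Delta_k$ at a typical slot given $(a_k,b_k)=(a,b)$. This follows from $\E[\tilde g\,\mathcal T\phi]=\E\sum_k\Delta_k\phi(a_k,b_k)$.

The weight in (\ref{integral}) is therefore proportional to $e^{-|\gamma_+|^2/4}$ times the density of $(\xi_0,\xi_1)$ at $(y_0,(I-A)\beta-S\gamma_+)$. Change variables from $\beta$ to $\xi_1$. The total mass is $C_1/|\det(I-A)|$, where $C_1$ depends only on $\eta$ and $\bar d$. After normalization, $\gamma_+\sim N(0,2I)$ is independent of $\xi$, and $\xi$ keeps its law. So $G$ is centered normal with variance
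\begin{equation}\label{sos}
\var_\eta(\tilde g-\mathcal T\Gamma)+2\bar d\|\Gamma_+\|^2=\var_\eta(\tilde g)+\bar d\left(\|\Gamma_+\|^2-\|\Gamma_-\|^2\right),
\end{equation}
where $\Gamma_\pm$ are the symmetric and antisymmetric parts of $\Gamma$. The last bracket equals $\sum\eta(a)\eta(b)\Gamma(a,b)\Gamma(b,a)=\E[\Delta\tilde\Delta]$, so this variance is $\Sigma$.

\emph{Step 4: The constant.} Consider the model with the same degree distribution in which sent signals are i.i.d.\ $\eta$ and ignore all inputs. It satisfies the hypotheses, has $A=0$, and has exactly one equilibrium. Hence $C_1=1$. \qed

\subsection*{Proof of Lemma \ref{cyc}}
Under $\P_n^*$ the vector $y$ is tight, and given $N$ the agents and their received signals have law $\P_\eta(\cdot\mid N)$. By the local bounds in the preceding proof, for bounded $y$ each half of the agents has a bounded density relative to $\P_\eta$. So averages over agents of any integrable function converge in probability to their means under $\P_\eta$.

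Given the agents and their signals, which determine $G_n$, the pairing is uniform among those that match $(a,b)$-slots with $(b,a)$-slots. Consider a finite connected pattern of agents and signals with exactly one cycle. Its conditional expected number of copies converges to
\[\frac1{|\mathrm{Aut}|}\prod_{\text{agents}}\P(\text{rule})\prod_{\text{slots}}\eta(b)\prod_{\text{edges}}\frac1{\bar d\,\eta(a)\eta(b)}.\]
The factors $\eta$ cancel, except at the slots that are unpaired within the pattern. What remains is the intensity $\nu$, with i.i.d.\ $\eta$ signals at the boundary and counting measure on solutions. This is the restriction of $\nu\,\Theta$.

Poisson convergence follows from factorial moments, as in Bollob\'as (1980). Disjoint patterns factorize. Overlapping neighborhoods of distinct cycles have more edges than agents, so they contribute $o(1)$, because all empirical moments of the degrees are bounded. The limit does not depend on the conditioning, which gives independence from $G_n$. The same computation for one and for two tree patterns gives the second claim in (ii). Omitting the signals gives (i).

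For (iii), the signal sent at a slot does not depend on the signal received there. So the clockwise and counterclockwise signals on the cycle solve two separate systems. The clockwise system has exactly one solution unless, at every agent, the slot that receives the clockwise signal precedes the slot that sends it. In that case the counterclockwise system has exactly one solution. The same holds with the directions reversed.

Let $P(a,b)=\bar d^{-1}\E_\eta\sum_{l<k}\mathbf1\{f_k|_{b_l=b}=a\}$. Its columns sum to $\lambda_0=\E d(d-1)/(2\bar d)$, and it acts as $A$ on vectors that sum to zero. Each of the two aligned cases contributes $(\tr P^\ell-\lambda_0^\ell)/(2\ell)=\tr(A^\ell)/(2\ell)$ to the integral. \qed

\subsection*{Proof of Lemma \ref{gap}}
We treat the first coordinate of the replica, which includes the case $k=1$. Write $\boldsymbol\eta=\eta^{(k)}$. Condition on the agents and their signals. Each slot then has a type $\tau=(\mathbf a,\mathbf b)$, with reverse $\bar\tau=(\mathbf b,\mathbf a)$. By the preceding proof we may assume that $N_\tau/(n\bar d)\to\boldsymbol\eta(\mathbf a)\boldsymbol\eta(\mathbf b)$, that the averages used below converge, and that $n^{-1}\sum_ie^{\epsilon d_i}\leq C$.

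A \emph{candidate} assigns a received signal $b'\in\A$ to every slot, and so determines sent signals $a'$. Call $b'$ \emph{changed} if $b'\neq b^1$, and likewise for $a'$. Let $N'$ count the slots by $(\tau,a',b')$. If $N'$ is admissible, the candidate is an equilibrium with probability $\theta(N')/\theta(N)$, and otherwise it is not an equilibrium. For admissible $N'$, symmetry gives
\[H(a',b'\mid\tau)=H(b'\mid\tau)+H(b'\mid\tau,a').\]
We can therefore repeat the proof of Lemma \ref{count}, using the empirical kernels of $b'$ given $(\tau,a')$ and given $\tau$. If $N'$ has $j$ changed inputs, the expected number of equilibria with profile $N'$ is at most
\begin{equation}\label{gapbd}\frac{\kappa(N')}{\kappa(N)}\,\mathbb Q(N')^{1/2}\leq Cj^C\,\mathbb Q(N')^{1/2}.\end{equation}
Under $\mathbb Q$, each slot of type $\tau$ independently changes its input to $b'$ with probability $v(\tau,b')/N_\tau$, where $v(\tau,b')$ is the number of such changes in $N'$.

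Let $U(\tau,b')$ be the number of slots of type $\bar\tau$ whose output is changed to $b'$. The profile $N'$ requires $U=v$. Agent $i$ has two or more changed inputs with probability at most $Cd_i^2(j/n)^2$. Hence, for $j\leq\delta_0n$,
\[|\E_{\mathbb Q}U-\tilde Rv|\leq(C\delta_0+o(1))j,\]
where
\[(\tilde Rv)(\mathbf a,\mathbf b,b')=\frac1{\bar d}\,\E_{\boldsymbol\eta}\sum_{l<h\leq d}\sum_{b''}\frac{v(\mathbf a_l,\mathbf b_l,b'')}{\boldsymbol\eta(\mathbf a_l)\boldsymbol\eta(\mathbf b_l)}\,\mathbf1\left\{\mathbf a_h=\mathbf b,\ \mathbf b_h=\mathbf a,\ f_h(b^1)|_{b^1_l=b''}=b'\right\}.\]

The matrix $\tilde R$ has no nonzero fixed vector $v\geq0$. Indeed, $\mathbf b_h$ is independent of everything else in the summand, so a fixed vector has the form $\boldsymbol\eta(\mathbf a)v_0(\mathbf b,b')$. Substitute this and sum over all coordinates of $\mathbf b$ except the first. The result is a nonzero fixed vector of $R$, which was excluded. By compactness, $|\tilde Rv-v|\geq cj$. So for small $\delta_0$, some coordinate of $U$ must deviate from its mean by at least $cj$.

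That coordinate is a sum of independent variables $U_i\in[0,d_i]$ with $\mathbb Q(U_i\neq0)\leq Cd_ij/n$. For small $|t|$, its centered cumulant generating function is at most
\[t^2\sum_i\E_{\mathbb Q}U_i^2e^{|t|U_i}\leq Ct^2j.\]
Chernoff's bound gives $\mathbb Q(N')\leq Ce^{-cj}$. There are at most $Cj^C$ profiles for each $j$. Summing (\ref{gapbd}) over $j>L$ completes the proof. \qed

\section{Proofs for Section \ref{results}}

\subsection*{Proof of Theorem \ref{lln}}
The pre-network is simple when it has no cycles of length one or two. By Lemma \ref{cyc}(i), this event has positive limiting probability under $\P^\circ$; that part of the lemma does not involve signals. So (i) follows from Lemma \ref{conc}. By Lemma \ref{cyc}(ii)--(iii), the ratio of its probabilities under $\P_n^*$ and $\P^\circ$ tends to $\exp\{-\tr A-\frac12\tr A^2\}$, and under $\P_n^*$ it is asymptotically independent of $G_n$. Lemma \ref{gauss} and Markov's inequality give (ii). \qed

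\subsection*{Proof of Theorem \ref{main}}
By Lemma \ref{endo}, $\eta$ is regular. We work under $\P^\circ$ and prove (ii) first. By Lemma \ref{join}, the replica on $\A_k$ satisfies the conditions of Lemmas \ref{gauss} and \ref{cyc} at $\eta^{(k)}$. Its kernel of solutions is $\Theta^{\otimes k}$, with total mass $s^k$. Write $\P^*_{n,k}$ for its version of $\P_n^*$.

\emph{Step 1: Clusters.} Fix $k$ and a small $\epsilon>0$, and apply Lemma \ref{conc} to the replicas. Outside an event of exponentially small probability, the joint empirical distribution of every pair and every $k$-tuple from $\Eq_n$ is within $\epsilon$ of a fixed point of the replica. By the choice of $\delta$, that fixed point has marginals $\eta$.

By Lemma \ref{join}(ii), each pair is then close either to the diagonal or to $\eta^{(2)}$, and these two distributions differ. So being close to the diagonal is an equivalence relation. We call its classes \emph{clusters}. A $k$-tuple is close to $\eta^{(k)}$ exactly when its members lie in distinct clusters. The exceptional event is negligible in all expectations below, by the Cauchy--Schwarz inequality and the polynomial moment bounds in Lemma \ref{conc}.

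\emph{Step 2: Cluster sizes.} By Lemma \ref{gap} and Markov's inequality, the largest number of signals in which two members of a cluster differ is $O_P(1)$. Since $\max_i\max_b|g(\omega_i,b)|=o_P(\sqrt n)$, the value of $G_n$ varies by $o_P(1)$ within each cluster.

Suppose an equilibrium differs from $\sigma$ in at most $L$ signals. Each changed signal is caused by a changed input at an earlier slot. Tracing these causes gives a non-backtracking walk, which closes a cycle within $L$ steps. So the number of such equilibria is a function of the radius-$(L+1)$ neighborhoods of the cycles of length at most $L$, with their signals.

Apply Lemma \ref{cyc}, and then let $L\to\infty$ using Lemma \ref{gap}. Under $\P^*_{n,k}$, the cycles and the $k$ cluster sizes converge jointly, and they are asymptotically independent of the moments. The limiting cycles $\Xi$ are Poisson with intensity $s^k\nu$. Given $\Xi$, the $k$ coordinates receive their signals independently from $\Theta/s$. Hence the sizes are conditionally i.i.d., with a law $\psi(\Xi,\cdot)$ on the positive integers that does not depend on $k$.

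\emph{Step 3: Change of measure.} Let $\Xi$ now be Poisson with intensity $\nu$, and define the martingale
\[Q_L=\exp\Big\{-\sum_{\ell\leq L}\frac{\tr A^\ell}{\ell}\Big\}\prod_{\mathsf c\in\Xi,\ |\mathsf c|\leq L}s(\mathsf c).\]
Let $\lambda_i$ be the additional eigenvalues in Lemma \ref{join}(iii). Lemma \ref{cyc}(iii) for the replica gives
\[\E Q_L^k=\exp\Big\{\sum_{\ell\leq L}\frac{\tr A_k^\ell-k\tr A^\ell}{\ell}\Big\}\to\prod_i\frac1{1-\lambda_i}=\frac{|\det(I-A)|^k}{|\det(I-A_k)|}.\]
So $Q_L$ converges to a limit $Q$ in every $L^k$. On cycles of length at most $L$, the Poisson law with intensity $s^k\nu$ has density $Q_L^k/\E Q_L^k$. Its density on all cycles is therefore $Q^k/\E Q^k$. Define
\begin{equation}\label{Lambda}
\Lambda_r=\frac{Q\,\psi(\Xi,r)}{r\,|\det(I-A)|},\qquad\Lambda=\sum_{r\geq1}\Lambda_r,
\end{equation}
with $\Lambda_r=0$ when $Q=0$.

\emph{Step 4: Factorial moments.} Pick a uniform representative from each cluster. Let $\Pi_n$ be the point process that records its value of $G_n$ and the size of its cluster. In expectation, a sum over $k$ distinct clusters equals a sum over $k$-tuples of equilibria near $\eta^{(k)}$, each weighted by the reciprocals of its cluster sizes.

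Let $f$ be bounded and continuous, $\chi$ bounded, and $F$ a bounded function of the radius-$L$ neighborhoods of cycles of length at most $L$. Lemma \ref{gauss} for the replica and Steps 2 and 3 give
\begin{multline*}
\E^\circ\Big[F\sum f(G^1,\dots,G^k)\,\chi(r^1,\dots,r^k)\Big]\\
\to\E f(Z_0+Z_1,\dots,Z_0+Z_k)\ \E\Big[F(\Xi)\sum_{r_1,\dots,r_k}\chi(r_1,\dots,r_k)\prod_{j=1}^k\Lambda_{r_j}\Big].
\end{multline*}
The sum on the left runs over ordered $k$-tuples of distinct points of $\Pi_n$.

\emph{Step 5: Identification.} The case $k=1$ shows that $\Pi_n$ is tight. All moments of its total mass are bounded, so the preceding display passes to any joint subsequential limit $(\Pi,\Xi)$. Since $F$ is arbitrary, it identifies the factorial moment measures of $\Pi$ given $\Xi$. They are those of $\sum_{j\leq K}\delta_{(Z_0+Z_j,\,r_j)}$, where $K$ is Poisson with mean $\Lambda$ and the $r_j$ are i.i.d.\ with probabilities $\Lambda_r/\Lambda$. Their total masses are $\Lambda^k$. The series for the conditional generating functional therefore converges, and it determines the conditional law.

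Finally, condition on the absence of cycles of length one and two, which affects only the law of $\Xi$. That event has positive probability under the intensity $s\nu$, so $0<\E\Lambda<\infty$ still holds. Together with Step 2, this proves (ii).

For (i), Lemmas \ref{endo} and \ref{conc} show that there is at most one cluster outside an event of exponentially small probability. Step 2 applies with $k=1$. It gives, for each $l\geq1$,
\[\E^\circ\left[f(G_n);\ |\Eq_n|=l,\ \text{simple}\right]\to\frac{\E f(Z)}{l\,|\det(I-A)|}\lim_n\P_n^*\left(|\Eq_n|=l,\ \text{simple}\right).\]
Under $\P_n^*$ the size $|\Eq_n|$ is tight, and simplicity has positive limiting probability. This proves (i). \qed

\subsection*{Proof of Corollary \ref{sel}}
The claim for case (i), and parts (a) and (c), follow from Theorem \ref{main} by continuous mapping. For (c), the best selection picks a point in $B$ whenever there is one.

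For (b), note that $2(\Sigma-\Sigma_0)$ is the variance (\ref{sos}) for the statistic $g(\omega,b^1)-g(\omega,b^2)$ in the two-fold replica. Suppose it vanishes. Then this statistic equals $\mathcal T\phi$ almost surely, for some antisymmetric $\phi$. Since $\eta^{(2)}$ has full support, the identity holds for all inputs in $\A_2$. Antisymmetric functions sum to zero over the slots of an equilibrium, so by Lemma \ref{join}(i) the moment is conserved. Hence a moment that is not conserved has $\Sigma_0<\Sigma$.

The limit under the maximizing selection is the law of $Z_0+\max_{j\leq K}Z_j$ given $K\geq1$. Its mean is positive because $\P(K\geq2)>0$. As a measure, it lies between $\P(K=1\mid K\geq1)$ and $\E[K\mid K\geq1]$ times $N(0,\Sigma)$. The only normal law between two positive multiples of $N(0,\Sigma)$ is $N(0,\Sigma)$ itself, so the limit is not normal.

For (d), the expected size of $\Eq_n$ is bounded. So by Markov's inequality, the convergence of neighborhood distributions in Lemma \ref{cyc}(ii) holds simultaneously for all $\sigma\in\Eq_n$. In the limit, the law of a signal given all rules is $\mu_T$. By Lemma \ref{endo}, $\mu_T$ is not almost surely a point mass. \qed

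\subsection*{Proof of Theorem \ref{transfer}}
Given the $W_i$ and the pre-network, the types, target types and shocks $e_{ij}$ have the same law in both models. It suffices to compare the laws of $(W,\text{pre-network})$.

In the structural model, $W_i$ has density $(1-w/J)^{J-1}$, and edges are conditionally independent with probabilities $p_{ij}=\bar dW_iW_j/J^2$. In the signal model, the joint density of $W$ and a simple graph is
\[\frac1{(2M-1)!!}\prod_ie^{-(1+\bar d)W_i}(\bar dW_i)^{d_i},\]
up to a normalizing constant that has a positive limit. With $S=\sum_iW_i$, the likelihood ratio is
\[(2M-1)!!\,(\bar dJ^2)^{-M}\exp\Big\{\bar dS-\frac{\bar dS^2}{2J^2}+\zeta_n\Big\}\prod_ie^{W_i}\Big(1-\frac{W_i}J\Big)^{J-1}.\]
Up to a convergent sequence and $o_P(1)$, the remainder is
\[\zeta_n=\frac{\bar d}{2J^2}\sum_iW_i^2-\frac12\sum_{i<j}p_{ij}^2+\sum_{\text{edges}}p_{ij}.\]
It is tight in the structural model, and it converges in probability to a constant in the signal model.

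Put $\tau_n=\sqrt n(n/J^2-1)$, which is bounded, and
\[(Y_1,Y_2,Y_3)=n^{-1/2}\sum_i\left(W_i-1,\ d_i/\bar d-1,\ W_i-W_i^2/2\right).\]
This vector is tight in both models by Chebyshev's inequality, and it is asymptotically normal in the signal model. Along a subsequence with $\tau_n\to\tau$, Stirling's formula and a second-order expansion show that the log likelihood ratio is
\begin{equation}\label{lr}
\frac{\bar d}4\left(Y_2^2-2Y_1^2\right)+\frac{\bar d\tau}2\left(Y_2-2Y_1\right)+Y_3+\text{constant}+o_P(1)
\end{equation}
in the signal model. The same expansion shows that it is tight in the structural model. So the structural model is contiguous to the signal model, which transfers all statements that hold in probability.

Now append the three summands of $Y$ to $g$. They are the same in all equilibria, so in Theorem \ref{main} they enter only the common Gaussian vector, which is $Z$ or $Z_0$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit on the event $\Eq_n\neq\emptyset$ is obtained by reweighting with the exponential of (\ref{lr}). This weight has mean one and depends only on the common Gaussian vector. It therefore leaves the counts, the vectors $Z_1,Z_2,\dots$ and all independence relations unchanged.

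The exponent is quadratic, so the common vector remains Gaussian. Its covariance changes by a matrix $\Omega$ that does not depend on $\tau$, and its mean is an affine function $B(\tau)$. Setting $B_n=B(\tau_n)$ gives the same limit along every subsequence. \qed

\end{document}
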